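# ON LIPSCHITZ BRANCHES OF CRITICAL POINTS AND STRONG REGULARITY OF SECOND-ORDER CONE PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the canonically perturbed KKT system of a second-order cone program with $C^2$ data. Its strong regularity is known to be equivalent to the Aubin property, which concerns all nearby solutions under all small perturbations. We show that single branches of solutions under one-parameter perturbations suffice. At a local minimizer, the system is strongly regular as soon as every line segment of small perturbations carries one Lipschitz branch of solutions, with a uniform constant and starting at a distance from the reference pair at most proportional to the perturbation. At an arbitrary KKT pair this is false. There, one Lipschitz branch through the reference pair along a single curve suffices, and the curve can be chosen to depend only on the dimension. Neither result assumes a constraint qualification or strict complementarity. Under nondegeneracy, both hold also for the critical point map, in which only the objective is perturbed.

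**Key words.** second-order cone programming, strong regularity, Aubin property, pathfollowing, strong second-order sufficient condition, nondegeneracy

**AMS subject classifications.** 90C31, 90C46, 49J53

## 1. Introduction

At a local minimizer of a smooth nonlinear program, three properties coincide [19], [7]. The first is linear independence of the active gradients together with the strong second-order sufficient condition (SSOSC). The second is Robinson's strong regularity of the canonically perturbed Karush–Kuhn–Tucker (KKT) system, and the third is the Aubin property of its solution map. The last two concern all nearby solutions under all small perturbations. In pathfollowing [10] one observes much less: a single parameter varies and a single solution is traced. We ask whether such observations already force strong regularity.

We treat this question for the *second-order cone program*

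$$\text{(SOCP)}\qquad \operatorname*{Min}_{x\in\mathbb R^n} f(x);\quad g(x)\in\mathcal Q:=\prod_{j=1}^J Q_{m_j+1}\subset\mathbb R^m .$$

Here $f$ and $g=(g^1,\dots,g^J)$ are twice continuously differentiable, and $Q_{r+1}:=\{(s_0,\bar s)\in\mathbb R\times\mathbb R^r: s_0\ge\|\bar s\|\}$, with $Q_1=\mathbb R_+$. With $L(x,y):=f(x)-\langle y,g(x)\rangle$, the *KKT map* and the *critical point map* are

$$S^e(\delta_1,\delta_2):=\{(x,y):\ \delta_1=D_xL(x,y),\ \delta_2\in g(x)+N_{\mathcal Q}(y)\},$$

$$S(\eta):=\{x:\ (x,y)\in S^e(\eta,0)\text{ for some }y\}.$$

Bonnans and Ramírez [3] characterized strong regularity at a local solution by nondegeneracy and SSOSC. Outrata and Ramírez [15, Theorem 26] (see also the erratum [14]) proved that it is also equivalent to nondegeneracy together with the Aubin property of $S$, provided at most one block violates strict complementarity. Chen, Chen, Sun, and Zhu [5] removed this proviso. Ma and Sun [13] then showed that the Aubin property implies strong regularity for generalized equations over $C^2$-cone reducible sets, and hence at every KKT pair of SOCP. Related equivalences hold for composite problems [9] and for definable prox-regular functions [16]. The equivalences just listed take the Aubin property of the whole solution map as their hypothesis. The existence of continuous selections of solutions is studied by Han and Pang [11].

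We weaken this hypothesis for SOCP in two ways.

- **At a local solution** (Theorem 12), strong regularity holds if and only if $S^e$ has one Lipschitz branch over each segment $[a,b]$ near the origin, with a uniform constant and starting within $O(\|a\|)$ of the reference pair.
- **At any KKT pair** (Theorem 15), strong regularity holds if and only if $S^e$ has one Lipschitz branch, starting at that pair, along an initial piece of one fixed *test curve*. Test curves do not depend on the problem, and a typical Lipschitz curve is one.

Under nondegeneracy, $S^e$ may be replaced by $S$ in both statements. The equivalences of [15], [5], and [13] for the problem SOCP follow, and the Aubin property is needed only for some submapping, such as the one formed by the local minimizers (Corollary 16). An example shows that the segment condition is strictly weaker than the Aubin property at nonoptimal critical points.

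Branches over different segments may disagree where the segments cross, and nothing is assumed about the other solutions. Hence neither the coderivative criterion used in [15], [5] nor the degree theory of open maps used in [13] applies. As in [17], we pass to the directional derivative of Robinson's normal map [20]. We then use two arguments:

(i) an induction over the faces of the critical cone, which ends with an explicit segment carrying no continuous branch;

(ii) a round-trip argument, which turns branches chosen with knowledge of the whole path into a set of solutions that can all be continued in every direction.

A different reduction over the blocks appears in [5], and Finsler's lemma takes the place of the S-lemma of [15]. The use of Sard's theorem in (ii) comes from homotopy methods [1], and inertia is propagated across strata also in [16]. Testing regularity along curves goes back to Boman [2].

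Section 2 collects the tools. Section 3 treats local solutions. Section 4 treats arbitrary KKT pairs and contains the example, and section 5 concludes.

We write $\operatorname{Sp}$, $\operatorname{lin}$, and $\partial$ for the span, lineality space, and boundary of a set, and $\mathbb B$ for the unit ball. The metric projection onto a closed convex set $X$ is $P_X$, and $P:=P_{\mathcal Q}$. Further, $R:=\operatorname{diag}(1,-1,\dots,-1)$, and $\bar\partial$ denotes Clarke's generalized Jacobian.

## 2. Preliminaries

### 2.1. Branches of multifunctions

A *path* is a $1$-Lipschitz map $\beta:[0,\ell]\to\mathbb R^p$. Segments and polygonal lines are parametrized by arc length. A *$\kappa$-branch* of a multifunction $\Gamma$ along $\beta$ is a $\kappa$-Lipschitz map $u$ with $u(t)\in\Gamma(\beta(t))$ for all $t\in[0,\ell]$.

**Definition 1.** *Let $u^*\in\Gamma(0)$.*

(i) *$\Gamma$ has the* Aubin property *around $(0,u^*)$ if there are $\kappa$ and neighborhoods $\mathcal U$ of $0$ and $\mathcal V$ of $u^*$ such that $\Gamma(a)\cap\mathcal V\subset\Gamma(b)+\kappa\|a-b\|\mathbb B$ for all $a,b\in\mathcal U$.*

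(ii) *$\Gamma$ has the* segment property *at $(0,u^*)$ if there is $\kappa$ such that, for all $a,b$ near $0$, it has a $\kappa$-branch $u$ along $[a,b]$ with $\|u(0)-u^*\|\le\kappa\|a\|$.*

(iii) *$\Gamma$* can be followed *from $u^*$ along a path $\gamma$ with $\gamma(0)=0$ if, for some $\kappa$ and $\varepsilon>0$, it has a $\kappa$-branch along $\gamma|_{[0,\varepsilon]}$ starting at $u^*$.*

Let $\mathcal P$ be the set of paths $\gamma:[0,1]\to\mathbb R^p$ with $\gamma(0)=0$. It is compact in the uniform metric. Put $\gamma_\tau(t):=\gamma(\tau t)/\tau$ for $0<\tau\le1$.

**Definition 2.** *A path $\gamma\in\mathcal P$ is a* test curve *if every $\beta\in\mathcal P$ is the uniform limit of $\gamma_{\tau_k}$ for some sequence $\tau_k\downarrow0$.*

**Lemma 3.** *The test curves form a residual subset of $\mathcal P$. In particular, they exist.*

*Proof.* For $\beta\in\mathcal P$ and $k\in\mathbb N$, consider the set of $\gamma$ such that $\|\gamma_\tau-\beta\|_\infty<1/k$ for some $\tau<1/k$. It is open. It is also dense: replacing $\gamma$ by $\tau\beta(t/\tau)$ on $[0,\tau]$, and by $\tau\beta(1)+\gamma(t)-\gamma(\tau)$ on $[\tau,1]$, moves it by at most $2\tau$. Intersect these sets over all $k$ and a countable dense set of $\beta$, and apply Baire's theorem. □

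The Aubin property implies the other two properties, even when it holds only for a submapping.

**Lemma 4.** *Let the graph of $\Gamma$ be closed near $(0,u^*)$, and let some $\Gamma'\subset\Gamma$ with $u^*\in\Gamma'(0)$ have the Aubin property around $(0,u^*)$. Then $\Gamma$ has the segment property at $(0,u^*)$ and can be followed from $u^*$ along every $\gamma\in\mathcal P$.*

*Proof.* Let $\beta:[0,\ell]\to\mathbb R^p$ be a path starting at $0$, with $\ell$ small. Starting from $u^*$, the Aubin property successively gives points $u_i\in\Gamma'(\beta(i\ell/k))$ with $\|u_{i+1}-u_i\|\le\kappa\ell/k$. By the Arzelà–Ascoli theorem, their linear interpolants accumulate, as $k\to\infty$, at a $\kappa$-branch of $\Gamma$. For the segment property, let $\beta$ run from $0$ to $a$ and then to $b$. □

### 2.2. Second-order conditions and strong regularity

From now on we fix $(x^*,y^*)\in S^e(0)$ and put

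$$s:=g(x^*),\quad z^*:=s-y^*,\quad A:=Dg(x^*),\quad B:=D^2_{xx}L(x^*,y^*),\quad N:=n+m .$$

The KKT system is *strongly regular* at $(x^*,y^*)$ if $S^e$ has a single-valued Lipschitz localization around $(0,(x^*,y^*))$. This is equivalent to Robinson's original definition [19], [8]. The point $x^*$ is *nondegenerate* if $A\mathbb R^n+\operatorname{lin}T_{\mathcal Q}(s)=\mathbb R^m$.

Let $\mathcal C:=T_{\mathcal Q}(s)\cap(y^*)^\perp$, and let $C(x^*):=A^{-1}\mathcal C$ be the critical cone. Consider the symmetric bilinear form

$$Q_0(h,h'):=\langle Bh,h'\rangle-\sum_{j:\ s^j\ne0,\ y^{*j}\ne0}\frac{y_0^{*j}}{s_0^j}\,\langle Dg^j(x^*)h,\ R\,Dg^j(x^*)h'\rangle ,$$

and write $Q_0(h):=Q_0(h,h)$. We recall the second-order necessary condition [3], [4]. If $x^*$ is a local solution, Robinson's condition $A\mathbb R^n-T_{\mathcal Q}(s)=\mathbb R^m$ holds, and $y^*$ is the only multiplier, then

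$$Q_0(h)\ge0\quad\forall h\in C(x^*).\tag{2.1}$$

Finally, put

$$C_0:=\operatorname{lin}C(x^*),\qquad C_1:=\{h\in\operatorname{Sp}C(x^*):\ Q_0(h,h')=0\ \ \forall h'\in C_0\}.$$

**Definition 5.** *SSOSC holds if $Q_0$ is positive definite on $\operatorname{Sp}C(x^*)$. The* Schur complement condition (SCC) *holds if $Q_0$ is nonsingular on $C_0$ and positive definite on $C_1$.*

SCC is the conic form of a condition of Robinson [19]. Clearly, SSOSC amounts to SCC together with positive definiteness on $C_0$.

### 2.3. The normal map and its directional derivative

To each block we attach a symmetric matrix $V_0^j$ and a cone $K^j$. The cases are numbered as in [15], and $Q$ stands for $Q_{m_j+1}$.

| Case | $s^j$ | $y^{*j}$ | $V_0^j$ | $K^j$ |
|---|---|---|---|---|
| 1 | $0$ | in $\operatorname{int}Q$ | $0$ | $\{0\}$ |
| 2 | in $\operatorname{int}Q$ | $0$ | $I$ | $\{0\}$ |
| 3 | in $\partial Q\setminus\{0\}$ | in $\partial Q\setminus\{0\}$ | $DP_Q(z^{*j})$ | $\{0\}$ |
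| 4 | $0$ | in $\partial Q\setminus\{0\}$ | $0$ | $\mathbb R_+Ry^{*j}$ |
| 5 | in $\partial Q\setminus\{0\}$ | $0$ | $P_{(Rs^j)^\perp}$ | $\mathbb R_+Rs^j$ |
| 6 | $0$ | $0$ | $0$ | $Q$ |

Let $V_0$ be the block diagonal matrix with blocks $V_0^j$, and let $Y$ be its range. Put $K:=\prod_jK^j$ and $W:=\operatorname{Sp}K$. Up to an isometry, $K$ is a product of cones $Q_{r+1}$ with $r\ge0$. It is self-dual in $W$, and its interior is always taken in $W$. Let $\mathcal T$ be the set of symmetric matrices $T$ with $0\preceq T\preceq P_W$.

**Lemma 6.**

(a) *$V_0\succeq0$, $Y\perp W$, $Y=\operatorname{lin}T_{\mathcal Q}(s)$, and $\mathcal C=Y+K$.*

(b) *$P(z^*+w)=s+V_0w+P_K(w)+o(\|w\|)$, and $\bar\partial P(z^*)\subset V_0+\mathcal T$.*

(c) *If $Ah\in V_0w+W$ and $Ah'\in V_0w'+W$, then $Q_0(h,h')=\langle Bh,h'\rangle+\langle(I-V_0)w,V_0w'\rangle$.*

*Proof.* We argue blockwise. One has (see, e.g., [17])

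$$P_Q(z)=\sum_{i=1}^2\max\{\lambda_i(z),0\}\,c_i(z),\tag{2.2}$$

with spectral values $\lambda_i(z)=z_0+(-1)^i\|\bar z\|$ and spectral vectors $c_i(z)=\frac12(1,(-1)^i\bar z/\|\bar z\|)$. For $\bar z\neq0$, the gradient of $\lambda_i$ is $2c_i$.

In Cases 1–3, $P_Q$ is smooth near $z^{*j}$. In Cases 4 and 5, exactly one spectral value vanishes at $z^{*j}$, and its spectral vector generates $K^j$. So $P_Q$ has two smooth pieces, with Jacobians $V_0^j$ and $V_0^j+P_{\operatorname{Sp}K^j}$ at $z^{*j}$, the latter being active where that spectral value is positive. In Case 6, $P_Q$ is positively homogeneous, and its Jacobians are symmetric with spectrum in $[0,1]$. This gives (b).

In Case 3, $y^{*j}=\alpha Rs^j$ with $\alpha=y_0^{*j}/s_0^j$. By (2.2), $V_0^j$ has the eigenvalue $1$ on $s^j$, $0$ on $Rs^j$, and $1/(1+\alpha)$ on the orthogonal complement of these two vectors. Hence $V_0^j(I-V_0^j)=-\alpha V_0^jRV_0^j$. In all other cases $V_0^j(I-V_0^j)=0$. This gives (c).

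Finally, $T_Q(s^j)$ is the whole space in Case 2, the half-space $\{d:\langle Rs^j,d\rangle\ge0\}$ in Cases 3 and 5, and $Q$ otherwise. This gives (a). □

By (a), $C_0=A^{-1}Y$, and nondegeneracy means that $\operatorname{Ker}A^\top\cap Y^\perp=\{0\}$. It implies $\operatorname{Sp}C(x^*)=A^{-1}(Y+W)$.

The *normal map* of the KKT system is

$$\Phi(x,z):=\big(Df(x)+Dg(x)^\top(z-P(z)),\ g(x)-P(z)\big).$$

By Moreau's decomposition,

$$(x,y)\in S^e(\delta)\iff\Phi(x,\ g(x)-\delta_2-y)=\delta.\tag{2.3}$$

Put $u^*:=(x^*,z^*)$ and

$$M(V):=\begin{pmatrix}B&A^\top(I-V)\\A&-V\end{pmatrix},\qquad M_0:=M(V_0).$$

Define $G:W\to\mathbb R^N$ by $Gd:=(A^\top d,d)$, and $\pi:\mathbb R^N\to W$ by $\pi(h,w):=P_Ww$. Lemma 6(b) gives $\bar\partial\Phi(u^*)\subset\{M(V_0+T):T\in\mathcal T\}$ and

$$\Phi(u^*+u)=\Psi(u)+o(\|u\|),\qquad\Psi(h,w):=M_0(h,w)-GP_K(w).\tag{2.4}$$

The following identity will be used repeatedly. Let $d\in W$ and $M_0(h,w)-Gd=(\eta,0)$. Then $Ah=V_0w+d$, and Lemma 6(c) yields

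$$\langle\eta,h'\rangle=Q_0(h,h')+\langle w-d,\ P_WAh'\rangle\qquad\forall h'\in A^{-1}(Y+W).\tag{2.5}$$

For a linear map $H$ on $W$ and $q\in W$, we write

$$\operatorname{SOL}(K,H,q):=\{d\in K:\ Hd-q\in K,\ \langle d,Hd-q\rangle=0\}.$$

**Lemma 7.** *$M_0$ is nonsingular if and only if $x^*$ is nondegenerate and $Q_0$ is nonsingular on $C_0$. In this case the map $H:=I-\pi M_0^{-1}G$ on $W$ has the following properties.*

(a) *$H$ is symmetric, and $H\succ0$ if and only if SCC holds. Under (2.1), $\langle d,Hd\rangle\ge0$ for all $d\in K$.*

(b) *For $T\in\mathcal T$, one has $\det M(V_0+T)=\det M_0\cdot\det H_T$, where $H_T:=I-T+T^{1/2}HT^{1/2}$ acts on $W$.*

(c) *If $q\in W$ and $\Psi(h,w)=(A^\top q,0)$, then $P_K(w)\in\operatorname{SOL}(K,H,q)$.*

*Proof.* Note first that

$$M_0(0,\xi)=(A^\top\xi,0)\qquad\forall\xi\in Y^\perp.\tag{2.6}$$

Let $M_0$ be nonsingular. Then (2.6) gives nondegeneracy. By (2.5) with $d=0$, every linear functional on $C_0$ equals $Q_0(h,\cdot)$ for some $h\in C_0$, so $Q_0$ is nonsingular on $C_0$. Conversely, assume these two properties, and let $M_0(h,w)=0$. Then $h\in C_0$, and (2.5) gives $h=0$. Hence $w\in Y^\perp\cap\operatorname{Ker}A^\top=\{0\}$.

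(a) For $d\in W$, let $h_d$ be the first component of $M_0^{-1}Gd$. Then $Ah_d\in d+Y$, and (2.5) reads $Q_0(h_d,h')=\langle Hd,P_WAh'\rangle$. Thus $h_d\in C_1$ and $Q_0(h_d,h_{d'})=\langle Hd,d'\rangle$. The map $d\mapsto h_d$ is injective. It is onto $C_1$, because for $h\in C_1$ and $d=P_WAh$ one has $h-h_d\in C_0\cap C_1=\{0\}$. Since it maps $K$ into $C(x^*)$, (a) follows.

(b) Write $M(V_0+T)=M_0-GT^{1/2}T^{1/2}\pi$ and use Sylvester's determinant identity.

(c) Let $d=P_K(w)$. By (2.6), $M_0(h,w-q)=Gd$, so that $Hd-q=d-P_Ww$. Since $d=P_K(P_Ww)$, this vector lies in $K$ and is orthogonal to $d$. □

Clarke's inverse function theorem [6, Theorem 7.1.1] states that a locally Lipschitz map of $\mathbb R^N$ has a Lipschitz local inverse near any point at which its generalized Jacobian contains only nonsingular matrices.

**Corollary 8.** *Nondegeneracy and SCC imply strong regularity.*

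*Proof.* By Lemma 7, $M_0$ is nonsingular and $H\succeq\omega I$ for some $\omega\in(0,1]$. Hence $H_T\succeq I-T+\omega T\succeq\omega I$ for all $T\in\mathcal T$. Apply Lemma 7(b), Clarke's theorem, and (2.3). □

### 2.4. Passing to the directional derivative

**Lemma 9.**

(a) *Let $S^e$ have the segment property at $(0,(x^*,y^*))$, or let $x^*$ be nondegenerate and $S$ have it at $(0,x^*)$. Then, for some $\kappa$, $\Psi^{-1}$ has a $\kappa$-branch along every segment in $\mathbb R^N$.*

(b) *Suppose that $S^e$ can be followed from $(x^*,y^*)$ along a test curve, or that $x^*$ is nondegenerate and $S$ can be followed from $x^*$ along a test curve. Then, for some $\kappa$, $\Psi^{-1}$ has a $\kappa$-branch starting at $0$ along every path in $\mathbb R^N$ starting at $0$.*

*Proof.* Consider $S^e$ first. By (2.3), its property passes to $\Phi^{-1}$ at $(0,u^*)$.

In (a), fix a segment $[a,b]$ and a sequence $\tau_k\downarrow0$. Let $u_k$ be the branch of $\Phi^{-1}$ along $[\tau_ka,\tau_kb]$ given by the segment property. In (b), fix $\beta\in\mathcal P$ and choose $\tau_k\downarrow0$ with $\gamma_{\tau_k}\to\beta$, where $\gamma$ is the test curve. Let every $u_k$ be the given branch along $\gamma$.

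In both cases the maps $t\mapsto(u_k(\tau_kt)-u^*)/\tau_k$ are uniformly bounded and have a common Lipschitz constant. By (2.4), any uniform limit point is the required branch. In (b), paths of other lengths are covered by the positive homogeneity of $\Psi$.

Now consider $S$, with $x^*$ nondegenerate. Then Robinson's condition holds and $y^*$ is unique. Hence the multipliers of $x\in S(\eta)$ tend to $y^*$ as $(\eta,x)\to(0,x^*)$.

If $T\in\mathcal T$ and $M(V_0+T)(0,w)=0$, then $V_0w=Tw=0$ and $A^\top w=0$, so $w=0$. Thus the generalized Jacobian of $(x,z)\mapsto(x,\Phi(x,z))$ at $u^*$ is a compact convex set of injective matrices. Its upper semicontinuity and the mean value theorem [6, section 2.6] give a constant $c$ such that, near $u^*$,

$$\|z-z'\|\le c\big(\|x-x'\|+\|\Phi(x,z)-\Phi(x',z')\|\big).$$

So branches of $S$ produce branches of $\Phi^{-1}$ with bounds of the same kind. The preceding argument then proves the assertions for paths in $\mathbb R^n\times\{0\}$.

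By nondegeneracy, there is a linear map $\Lambda:\mathbb R^N\to\mathbb R^n\times Y$ such that $\delta-M_0\Lambda\delta\in\mathbb R^n\times\{0\}$ for all $\delta$. Since $Y\perp W$, one has $\Psi(u+\Lambda\delta)=\Psi(u)+M_0\Lambda\delta$. Given a general segment or path $\beta$, take a branch along $\beta-M_0\Lambda\beta$ (after a linear change of time) and add $\Lambda\beta$ to it. The resulting Lipschitz constant does not depend on $\beta$. □

## 3. Segment property and SSOSC

We begin with a complementarity problem over one cone, where even continuous branches suffice.

**Lemma 10.** *Let $Q=Q_{r+1}$ with $r\ge0$, and let $H$ be symmetric with $\langle d,Hd\rangle>0$ for all $d\in\partial Q\setminus\{0\}$. Suppose that $\operatorname{SOL}(Q,H,\cdot)$ has a continuous selection on every segment $[a,b]$ with $b-a\in\operatorname{int}Q$. Then $H\succ0$.*

*Proof.* Let $r\ge1$. Then $\langle d,Hd\rangle>0$ whenever $d\neq0$ and $\langle d,Rd\rangle=0$. By Finsler's lemma [18], this implies $H-\bar\mu R\succ0$ for some real $\bar\mu$. Hence there is an invertible $X$ with $X^\top RX=R$ and $X^\top HX$ diagonal. After changing the sign of $X$ if necessary, $XQ=Q=X^\top Q$. The substitution $d=Xd'$, $q'=X^\top q$ preserves the hypotheses. So we may assume that

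$$H=\operatorname{diag}(\alpha_0,\dots,\alpha_r),\qquad\alpha_1\le\dots\le\alpha_r,\qquad\alpha_0+\alpha_1>0 .$$

For any $r\geq0$, a solution for $q=(1,0,\dots,0)$ satisfies $\alpha_0d_0\ge1$. Thus $\alpha_0>0$, which settles the case $r=0$.

Suppose that $\alpha_1\le0$. Put $\rho:=-\alpha_1/\alpha_0\in[0,1)$, choose $\sigma\in(\rho,1)$, and let

$$q(t):=(t,\ 1-\sigma t,\ 0,\dots,0),\qquad t\in[t_1,t_2].$$

Here $0<t_1<1/\sigma<t_2$ are chosen so that $|q_1|>\rho q_0$ at both ends. Let $d(t)$ be a continuous solution. Since $q_0>0$, one has $d_0>0$. Complementarity gives $Hd-q=\mu Rd$ with a continuous $\mu\ge0$, and $d\in\partial Q$ whenever $\mu>0$. Thus

$$q_0=(\alpha_0-\mu)d_0,\qquad q_i=(\alpha_i+\mu)d_i\quad(i\ge1).$$

Put $\theta:=\alpha_1+\mu$. Where $\theta\le0$, one has

$$|q_1|\le(\rho\alpha_0-\mu)d_0\le\rho(\alpha_0-\mu)d_0=\rho q_0 .$$

Therefore $\theta>0$ at both ends. Moreover, $\theta$ can vanish only where $q_1=0$. It follows that $\theta(t)>0$ for all $t\ne1/\sigma$.

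For these $t$ we get $\mu>0$ and $d_i=0$ for $i\ge2$, and hence $d_1/d_0=\operatorname{sign}q_1$. This contradicts the continuity of $d_1/d_0$ at $t=1/\sigma$. □

**Proposition 11.** *Let $K$ be a finite product of cones $Q_{r+1}$, $r\ge0$, spanning the space $W$. Let $H$ be symmetric with $\langle d,Hd\rangle\ge0$ for all $d\in K$. Suppose that, for some $\kappa$, $\operatorname{SOL}(K,H,\cdot)$ has a $\kappa$-branch along every segment in $W$. Then $H\succ0$.*

*Proof.* We use induction on $\dim W$, the case $W=\{0\}$ being trivial.

*Step 1: the form is positive on $K\setminus\{0\}$.* Suppose that $\hat d\in K\setminus\{0\}$ and $\langle\hat d,H\hat d\rangle=0$. Then $\hat d$ minimizes the form on $K$, so $\hat p:=H\hat d\in K$. Take $e\in\operatorname{int}K$. Every solution $d$ for $q=te-\hat p$ satisfies

$$0\le\langle d,Hd\rangle=t\langle e,d\rangle-\langle\hat p,d\rangle,\qquad0\le\langle\hat d,Hd-q\rangle=\langle\hat p,d\rangle-t\langle e,\hat d\rangle .$$

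For $t<0$, the first inequality forces $d=0$. For $t>0$, the sum of the two gives $\langle e,d\rangle\ge\langle e,\hat d\rangle>0$. So no branch passes through $t=0$, a contradiction.

Consequently, $\langle d,Hd\rangle\ge\omega\|d\|^2$ on $K$ for some $\omega>0$. A solution $d$ satisfies $\langle d,Hd\rangle=\langle q,d\rangle\le\langle q+p,d\rangle$ for all $p\in K$. Hence

$$\omega\|d\|\le\operatorname{dist}(q,-K)\qquad\forall d\in\operatorname{SOL}(K,H,q).\tag{3.1}$$

*Step 2: faces.* Let $\hat p\in K\setminus\{0\}$ and $F:=K\cap\hat p^\perp$. Each factor of $F$ is a whole factor of $K$, a ray, or $\{0\}$. So $F$ is a product of the same kind as $K$, of smaller dimension.

Let $q(\cdot)$ be a segment in $\operatorname{Sp}F$, and let $d_k$ be a $\kappa$-branch along $q(\cdot)-k\hat p$. By (3.1), a subsequence converges uniformly to a $\kappa$-Lipschitz map $d$. We have

$$\langle d_k,Hd_k-q\rangle=-k\langle\hat p,d_k\rangle\le0,\qquad\langle d',Hd_k-q\rangle\ge0\quad\forall d'\in F .$$

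The left-hand side of the first relation is bounded, so $d(t)\in F$. In the limit, the two relations show that $d(t)$ solves the complementarity problem over $F$ for the compression of $H$ to $\operatorname{Sp}F$. By the induction hypothesis, $H$ is positive definite on $\operatorname{Sp}F$.

*Step 3: reduction to one cone.* Write $K=K_1\times K_2$ with $K_1=Q_{r+1}$, and partition $H$ and $d=(d^1,d^2)$ accordingly. Step 2 applies to the faces $\{0\}\times K_2$ and $\mathbb R_+d^1\times K_2$, where $d^1\in\partial K_1\setminus\{0\}$. Hence $H_{22}\succ0$, and the quadratic form of

$$\hat H:=H_{11}-H_{12}H_{22}^{-1}H_{21}$$

is positive on $\partial K_1\setminus\{0\}$. We verify the remaining hypothesis of Lemma 10 for $\hat H$.

Consider a segment $a+tc$, $0\le t\le\ell$, with a unit vector $c\in\operatorname{int}K_1$. Prolonging it backwards, we may assume that $a\in-\operatorname{int}K_1$. Choose $\hat d=(0,\hat d^2)$ with $\hat d^2+\kappa\ell\mathbb B\subset\operatorname{int}K_2$. For a large $t_0$, let $d(t)$ be a $\kappa$-branch along

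$$q(t):=H\hat d+(a+tc,\,0),\qquad-t_0\le t\le\ell,$$

and put $p(t):=Hd(t)-q(t)$. We claim that, for $t\le0$,

$$d(t)=\hat d\iff p^1(t)\in\operatorname{int}K_1 .$$

Indeed, $d=\hat d$ gives $p^1=-a-tc\in\operatorname{int}K_1$. Conversely, $p^1\in\operatorname{int}K_1$ forces $d^1=0$. Then $d^2\in\operatorname{SOL}(K_2,H_{22},H_{22}\hat d^2)$, and this set is $\{\hat d^2\}$ because $H_{22}\succ0$.

The set of $t\in[-t_0,0]$ with $d(t)=\hat d$ is therefore open and closed in this interval. By (3.1), $\|d(-t_0)\|\le\|H\hat d\|/\omega$. So $p^1(-t_0)-t_0c$ is bounded independently of $t_0$, and $p^1(-t_0)\in\operatorname{int}K_1$ for large $t_0$. We conclude that $d(0)=\hat d$.

On $[0,\ell]$ it follows that $d^2(t)\in\operatorname{int}K_2$, and thus $p^2(t)=0$. Eliminating $d^2$, we obtain $p^1(t)=\hat Hd^1(t)-(a+tc)$. Hence $d^1$ is a continuous selection of $\operatorname{SOL}(K_1,\hat H,\cdot)$ on the given segment. Lemma 10 gives $\hat H\succ0$, and so $H\succ0$. □

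We can now prove the first main result.

**Theorem 12.** *Let $x^*$ be a local solution of SOCP with a Lagrange multiplier $y^*$. The following assertions are equivalent:*

(i) *$x^*$ is nondegenerate and SSOSC holds;*

(ii) *the KKT system is strongly regular at $(x^*,y^*)$;*

(iii) *$x^*$ is nondegenerate and $S$ has the segment property at $(0,x^*)$;*

(iv) *$S^e$ has the segment property at $(0,(x^*,y^*))$.*

*Proof.* Corollary 8 gives (i) ⇒ (ii), which is also part of [3, Theorem 30]. The Lipschitz localization of $S^e$ yields (ii) ⇒ (iv) and (i) ⇒ (iii).

Assume (iii) or (iv). By Lemma 9(a), $\Psi^{-1}$ has $\kappa$-branches along all segments. In particular, $\Psi$ is onto. We deduce (i) in three steps.

*Step 1: (2.1) holds and $Q_0$ is positive definite on $C_0$.* The second component of $\Psi$ takes its values in $A\mathbb R^n-\mathcal C$, so this set is $\mathbb R^m$. This implies Robinson's condition. If $y$ is any multiplier, then $A^\top(y-y^*)=0$ and $\langle y-y^*,\cdot\rangle\ge0$ on $\mathcal C$, whence $y=y^*$. Therefore (2.1) holds.

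Let $h'\in C_0$ and $Q_0(h')=0$. Choose $(h,w)$ with $\Psi(h,w)=(h',0)$. Then $h\in C(x^*)$, so $Q_0(h+th')\ge0$ for all real $t$. Hence $Q_0(h,h')=0$, and (2.5) gives $\|h'\|^2=0$.

*Step 2: $x^*$ is nondegenerate.* Let $\xi\in Y^\perp$ with $A^\top\xi=0$, and take $e\in\operatorname{int}K$ (with $e=0$ if $K=\{0\}$). Let $(h(t),w(t))$ be a Lipschitz solution of

$$\Psi(h,w)=(-A^\top e,\ t\xi),\qquad|t|\le1 .$$

The Lipschitz maps

$$\sigma(t):=V_0w+P_K(w)=Ah-t\xi,\qquad\nu(t):=P_{Y^\perp}w-P_K(w)$$

satisfy $\langle\nu(t),\sigma(t)\rangle=0$.

At $t=0$ we have $h\in C(x^*)$, and (2.5) with $h'=h$ gives $Q_0(h)=-\langle e,P_K(w)\rangle$. By (2.1), $P_K(w)=0$ and $Q_0(h)=0$. Thus $h\in C_0$, and $h=0$ by Step 1. Consequently $\sigma(0)=0$, $\nu(0)=w(0)$, and $A^\top\nu(0)=-A^\top e$.

For small $|\varepsilon|$, the vector $\nu_\varepsilon:=\varepsilon\xi-e$ lies in the polar cone of $\mathcal C=Y+K$, and $A^\top\nu_\varepsilon=A^\top\nu(0)$. Since $\sigma(t)\in\mathcal C$,

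$$-t\langle\nu_\varepsilon-\nu(0),\xi\rangle=\langle\nu_\varepsilon-\nu(0),\sigma(t)\rangle\le\langle\nu(t)-\nu(0),\sigma(t)\rangle=O(t^2).$$

As $t$ takes both signs, $\langle\nu_\varepsilon-\nu(0),\xi\rangle=0$. This holds for all small $\varepsilon$, so $\xi=0$.

*Step 3: SSOSC holds.* By Steps 1 and 2, Lemma 7 applies, and its map $H$ satisfies $\langle d,Hd\rangle\geq0$ on $K$. By Lemma 7(c), $\operatorname{SOL}(K,H,\cdot)$ has a $\kappa\|A\|$-branch along every segment in $W$. Proposition 11 gives $H\succ0$, that is, SCC. Together with Step 1, this is SSOSC. □

*Remark 13.* Local optimality was used only through (2.1). Step 2 should be compared with the result of Klatte and Kummer [12] that the Aubin property of the KKT map implies nondegeneracy.

Two natural relaxations of the segment property are insufficient. In both examples below, the constraint is $x\in\mathbb R^2_+$, the origin is a nondegenerate global solution, SSOSC fails, and $\emptyset\ne S(\eta)\subset\|\eta\|\mathbb B$ for all $\eta$.

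- Segments starting at the origin do not suffice. For $f=\frac12\|x\|^2+2x_1x_2$, the map $S$ is positively homogeneous, so it has $1$-branches along all of them.
- Continuous branches do not suffice. For $f=(x_1+x_2)^2+x_1^4+x_2^4$, the map $S$ is single-valued and continuous.

## 4. Extension to arbitrary KKT pairs

We now drop local optimality and use polygonal paths in place of segments.

For $u\in\mathbb R^N$, consider the spectral values of the blocks of $\pi u$. There are two for each factor $Q_{r+1}$ of $K$ with $r\geq1$, and one, the coordinate itself, for each half-line. Let $Z_0$, $Z_1$, and $Z_2$ be the sets on which none, exactly one, and at least two of these values vanish.

The set $Z_2$ is closed and is a finite union of smooth manifolds of codimension at least two. Hence $\mathbb R^N\setminus Z_2$ is connected. By (2.2), $\Psi$ is $C^\infty$ on $Z_0$. Near a point of $Z_1$,

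$$\Psi=\Psi_0+\max\{\lambda,0\}\,c,\qquad Z_1=\{\lambda=0\},\tag{4.1}$$

where $\Psi_0$, $\lambda$, and $c$ are $C^\infty$ and $D\lambda\ne0$.

**Proposition 14.** *Suppose that, for some $\kappa$, $\Psi^{-1}$ has a $\kappa$-branch starting at $0$ along every polygonal path starting at $0$. Then $\bar\partial\Psi(u)$ contains only nonsingular matrices for every $u\notin Z_2$.*

*Proof. Step 1: generic branches are unique.* Call a point *good* if it lies outside $\Psi(Z_1\cup Z_2)$ and is a regular value of $\Psi|_{Z_0}$. Call a line $v+\mathbb Re$ *good* if $P_{e^\perp}v$ lies outside $P_{e^\perp}\Psi(Z_2)$ and is a regular value of the restrictions of $P_{e^\perp}\Psi$ to $Z_0$ and to $Z_1$.

By Sard's theorem and the Lipschitz continuity of $\Psi$, almost every point is good, and so is almost every line of a given direction. By Fubini's theorem, almost every pair of points spans a good line. Hence there is a countable dense set $X$ of good points any two of which span a good line. Indeed, a sequence of independent Gaussian points has these properties almost surely.

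The preimage of a good line is a one-dimensional topological manifold. Near a point of $Z_0$, this follows from the implicit function theorem. Near a point of $Z_1$, the preimages of the line under $\Psi_0$ and under $\Psi_0+\lambda c$ are smooth curves crossing $Z_1$ transversally. The preimage under $\Psi$ consists of the half $\lambda\le0$ of the first curve and the half $\lambda\ge0$ of the second.

Let $u_1,u_2$ be two branches along a segment with distinct ends in $X$. We claim that they coincide if they agree at one instant $t_0$. It suffices to show that they agree near $t_0$. If $t_0$ is an endpoint, this holds because $\Psi$ is locally injective over a good point. Otherwise, the injective continuous map $u_1$ covers a neighborhood of $u_1(t_0)$ in the above manifold. So for $t$ near $t_0$ we have $u_2(t)=u_1(t')$ for some $t'$, and applying $\Psi$ gives $t'=t$.

*Step 2: round trips.* Fix $v_0\in X$. Call a polygonal path *admissible* if it starts at $v_0$ and has its vertices in $X$. The set $\Psi^{-1}(v_0)\cap\kappa\|v_0\|\mathbb B$ is nonempty, compact, and discrete. Denote its points by $u^1,\dots,u^k$.

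We claim that one of these points is the start of a $\kappa$-branch along *every* admissible path. If not, choose for each $i$ an admissible path $\beta_i$ along which no $\kappa$-branch starts at $u^i$. Consider the path that goes straight from $0$ to $v_0$ and then traverses each of $\beta_1,\dots,\beta_k$ forth and back. By hypothesis it carries a $\kappa$-branch starting at $0$, and this branch first arrives over $v_0$ at some $u^i$. By Step 1, it returns to $u^i$ after every round trip. It therefore contains a $\kappa$-branch along $\beta_i$ starting at $u^i$, a contradiction.

Fix a point $u^i$ as in the claim. Let $E$ be the closure of the set of endpoints of its branches along admissible paths. Then

$$\forall u\in E\ \ \forall v\in\mathbb R^N\ \ \exists u'\in E:\qquad\Psi(u')=v,\quad\|u'-u\|\le\kappa\|v-\Psi(u)\|.\tag{4.2}$$

When $u$ is such an endpoint and $v\in X$, this follows by appending the segment $[\Psi(u),v]$ to the path and using Step 1. The general case follows by taking limits.

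*Step 3: $E$ is the whole space.* Let $u\in E\setminus Z_2$. By (4.2), the directional derivative $\Psi'(u;\cdot)$ is onto. If $u\in Z_0$, then $D\Psi(u)$ is nonsingular.

If $u\in Z_1$, let $\zeta$ be the gradient of $\lambda$ at $u$. By (4.1), $\Psi'(u;\cdot)$ is given by two matrices $M_\pm$ on the half-spaces $\pm\langle\zeta,\cdot\rangle\ge0$, and these matrices agree on $\zeta^\perp$. Surjectivity forces $M_\pm\zeta^\perp$ to be a hyperplane, with $M_+\zeta$ and $M_-\zeta$ strictly on the same side of it. Thus all matrices in $\bar\partial\Psi(u)=\operatorname{conv}\{M_-,M_+\}$ are nonsingular.

In both cases, $\Psi$ is injective near $u$ by Clarke's theorem. For $u''$ close to $u$, (4.2) gives $u'\in E$ close to $u$ with $\Psi(u')=\Psi(u'')$. Hence $u''=u'\in E$.

So the nonempty set $E\setminus Z_2$ is open and closed in the connected set $\mathbb R^N\setminus Z_2$. The two sets coincide, and the assertion follows. □

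**Theorem 15.** *Let $\gamma$ and $\gamma^e$ be test curves in $\mathbb R^n$ and $\mathbb R^{n+m}$, respectively, and let $(x^*,y^*)$ be any KKT pair of SOCP. The following assertions are equivalent:*

(i) *$x^*$ is nondegenerate and SCC holds;*

(ii) *the KKT system is strongly regular at $(x^*,y^*)$;*

(iii) *$x^*$ is nondegenerate and $S$ can be followed from $x^*$ along $\gamma$;*

(iv) *$S^e$ can be followed from $(x^*,y^*)$ along $\gamma^e$.*

*Proof.* Corollary 8 gives (i) ⇒ (ii). As before, (ii) ⇒ (iv) and (i) ⇒ (iii).

Assume (iii) or (iv). By Lemma 9(b) and Proposition 14, $M(V_0+T)$ is nonsingular for all $T$ in

$$\mathcal T_1:=\bigcup_{(h,w)\notin Z_2}\bar\partial P_K(w)\ \subset\ \mathcal T .$$

This set is connected, being the image of a connected set under an upper semicontinuous multifunction with nonempty compact convex values. Taking $w\in-\operatorname{int}K$ and $w\in\operatorname{int}K$, we see that it contains $0$ and $P_W$.

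In particular, $M_0$ is nonsingular, so $x^*$ is nondegenerate by Lemma 7. By Lemma 7(b), the symmetric maps $H_T$, $T\in\mathcal T_1$, are nonsingular, and therefore they all have the same inertia. Since $H_T=I$ for $T=0$ and $H_T=H$ for $T=P_W$, we obtain $H\succ0$. This is SCC. □

**Corollary 16.** *At any KKT pair $(x^*,y^*)$ of SOCP, strong regularity is equivalent to each of the following assertions:*

(a) *some submapping of $S^e$ whose graph contains $(0,(x^*,y^*))$ has the Aubin property around this point;*

(b) *$x^*$ is nondegenerate, and some submapping of $S$ whose graph contains $(0,x^*)$ has the Aubin property around this point;*

(c) *$x^*$ is nondegenerate, and $t\mapsto S(\gamma(|t|))$ has the Aubin property around $(0,x^*)$, where $\gamma$ is a given test curve.*

*Proof.* The graph of $S^e$ is closed. Under nondegeneracy, the multipliers of $x\in S(\eta)$ tend to $y^*$ as $(\eta,x)\to(0,x^*)$, so the graph of $S$ is closed near $(0,x^*)$. Hence each of (a)–(c) implies strong regularity, by Lemma 4 and Theorem 15.

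Conversely, strong regularity implies nondegeneracy by Theorem 15. Then both $S^e$ and $S$ have single-valued Lipschitz localizations, and (a)–(c) follow. □

Taking the whole of $S$ in (b) at a local solution gives the equivalence of [15, Theorem 26] without the restriction on the blocks. At a nondegenerate local solution, one may instead take the local minimizers of $f-\langle\eta,\cdot\rangle$ on the feasible set near $x^*$. Their Aubin property alone forces SSOSC, and so excludes all other critical points nearby.

We finish with an example showing that local optimality cannot be omitted from Theorem 12. Consider

$$\operatorname*{Min}_x\ \tfrac12\langle x,Hx\rangle;\quad x\in\mathbb R^3_+,\qquad H=\begin{pmatrix}-1&2&2\\2&-1&2\\2&2&-1\end{pmatrix},$$

at the nondegenerate KKT pair $x^*=y^*=0$. For $t>0$, the set $S(-t,-t,-t)$ consists of $0$ and the three points $te_i$, where $e_i$ are the unit vectors. So strong regularity fails, and by Corollary 16 the Aubin property of $S$ fails too. We show that *$S$ has the segment property at $(0,0)$.*

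With $z_+$ the positive part of $z$, put $F(z):=Hz_++z-z_+$. Then $S(\eta)=\{z_+:F(z)=\eta\}$. The map $F$ is linear on each orthant, and its determinants are the principal minors of $H$. They equal $1$ on $-\mathbb R^3_+$, $27$ on $\mathbb R^3_+$, and $-1$ or $-3$ on the six *mixed* orthants. Since none vanishes, there is $\kappa$ such that $S(\eta)\subset\kappa\|\eta\|\mathbb B$ and all branches constructed below are $\kappa$-Lipschitz.

By the Arzelà–Ascoli theorem, it suffices to find a branch over each line in a dense family. We take the lines that miss the images of the coordinate axes and are transversal to the images of the two-dimensional faces of the orthants.

The convex cones $\Delta_-:=-\mathbb R^3_+$ and $\Delta_+:=H\mathbb R^3_+$ meet only at $0$. Counting the preimages of $(-1,-1,-1)$ shows that $F$ has degree $-2$. Hence a generic point has three preimages in the mixed orthants if it lies in $\Delta_-\cup\Delta_+$, and two otherwise.

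Follow these preimages along the line, in either direction. They pass between adjacent mixed orthants without merging, because the determinants have the same sign. A preimage is lost only on reaching the boundary of $\pm\mathbb R^3_+$. There $F$ folds, so the line is leaving $\Delta_\pm$. Each such exit destroys at most one preimage. There are three cases.

1. *The line misses $\Delta_-$.* If it also misses $\Delta_+$, nothing is lost. Otherwise, start in $\Delta_+$ with three preimages. At most one is lost in each direction, so one survives.

2. *The line meets $\Delta_-$ in a half-line.* Start there with three preimages. None is lost along the half-line, and at most two are lost in the opposite direction.

3. *The line meets $\Delta_-$ in a bounded interval.* By symmetry, let the ends of this interval lie in the planes $\eta_2=0$ and $\eta_3=0$. On the interval, take $x=(-\eta_1,0,0)$. Beyond the first end one has $\eta_2\ge0\ge\eta_3$, and direct substitution shows that the branch is continued by
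$$x_2=\tfrac13\max\{2\eta_1+\eta_2,0\},\qquad x_1=2x_2-\eta_1,\qquad x_3=0 .$$
Beyond the other end, interchange the indices $2$ and $3$.

In each case there is a branch over the whole line, as claimed.

## 5. Conclusions

For second-order cone programs with $C^2$ data, strong regularity can be recognized from single Lipschitz branches of solutions under one-parameter perturbations. At a local solution the segment property suffices (Theorem 12). At a general KKT pair it does not, but a branch along one test curve does (Theorem 15). For the KKT map, nondegeneracy is a consequence of these conditions. For the critical point map it remains an assumption, as in [15].

Our results strengthen that of [13] for the KKT system of SOCP, but they do not cover general $C^2$-cone reducible sets. Proposition 11 relies on two features of second-order cones: their nonzero proper faces are rays, and their boundaries lie on quadrics. We leave open whether Theorem 12 holds for semidefinite programs.
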